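# A theoretical study of chaos induced by joint glutamate and GABA reuptake deficiencies in a neuro-glial mass model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the neuro-glial mass model of Garnier, Vidal and Benali, a deficient GABA reuptake by astrocytes lowers the neural activity. A deficient glutamate reuptake lowers it, raises it, or raises it transiently, depending on the ratio ρ of two feedback gains. We ask what happens when both reuptakes are deficient. We take a constant input and vary only this input, ρ and the two astrocytic reuptake velocities, keeping all other constants at their published values. For every ρ in [2.7, 3], a range inside the regime of transient hyperexcitability, we prove that a joint deficiency produces a generically unfolded triple zero eigenvalue. A theorem of Ibáñez and Rodríguez then gives Shilnikov homoclinic orbits, and horseshoes for an open set of parameters. This chaos is slow and of small amplitude. Conversely, no low-activity equilibrium has a triple zero eigenvalue if one reuptake is intact and the other is at most nominal, or if both are at most nominal and ρ ≤ 2.1 or ρ ≥ 3.2. The proofs use no separation of time scales and no numerical integration.

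**Keywords:** Neuro-glial interactions, Neural mass model, Reuptake deficiency, Nilpotent singularity, Shilnikov chaos

**AMS classification:** 34C23, 34C28, 34C37, 92C20.

## 1 Introduction

Astrocytes clear glutamate and GABA from the extracellular space, and both concentrations act on neuronal excitability. Garnier, Vidal and Benali [1] described this loop by coupling a neural mass model of Jansen–Rit type [2] with the two concentrations. They treated the glial feedback as a parameter and followed the excitability threshold $p_{\rm SNIC}$. This threshold increases with GABA. Its response to glutamate depends on the ratio $\rho=m_{\rm Glup}/m_{\rm Glui}$. For intermediate ratios it has a minimum, and a glutamate reuptake deficiency causes transient hyperexcitability followed by recovery.

At this minimum, the effects of glutamate on pyramidal cells and on interneurons cancel to first order. If the glutamate transporters are also saturated, almost nothing restores the glutamate concentration, and the system gains a second neutral direction. It is then natural to ask what happens there when GABA clearance is slowed as well.

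Spiral chaos has been found numerically in a mean-field model of the EEG [3] and in a three-dimensional neuron–glia model [4]. The idea of obtaining chaos from a triple zero eigenvalue goes back to [5]. It was made rigorous by Ibáñez and Rodríguez [6], developed in [7], and applied to coupled Brusselators [8] and food chains [9]. We use this strategy. We know of no earlier proof of chaos for the model of [1].

In this article, we show that slow GABA clearance supplies a third neutral direction. For $\rho\in[2.7,3]$ and a suitable constant input, reducing the two astrocytic reuptakes is enough to create small horseshoes in the complete model, with its other constants unchanged. We also prove that, among low-activity equilibria, the singularity behind these horseshoes requires both deficiencies and an intermediate ratio.

In section 2, we reduce the spectral problem to one scalar function. In section 3, we construct the singularity and deduce chaos. In section 4, we give necessary conditions for the singularity. Section 5 discusses the scope of the results.

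## 2 Neuro-glial mass model: equilibria and their spectrum

### 2.1 Bilaterally coupled model

Let $\sigma(t)=1/(1+\exp(-t))$, $D=d/dt$, $a=100$, $b=50$, and
$$P_a(s)=(1+s/a)^2,\qquad P_b(s)=(1+s/b)^2,\qquad P_w(s)=(1+s/90)(1+s/33).$$
With the constants of Tables 1 and 2 of [1], $m_{\rm Glup}=\rho>0$ and a constant input $p$, the model is
$$
\begin{aligned}
&P_a(D)y=0.0325\,S(u), &&P_a(D)x_1=0.0325\,\big(p+108\,S(135y)\big),\\
&P_b(D)x_2=K\,S(x), &&\\
&P_w(D)j_1=k\,S(u), &&g'=j_1-U(g),\\
&P_w(D)j_2=k\,S(x), &&\gamma'=j_2-M(\gamma),
\end{aligned}\tag{1}
$$
where
$$u=x_1+40y-x_2+\rho\,\phi(g)-\psi(\gamma),\qquad x=C_3y+\phi(g).$$
The constants are $K=14.85$, $C_3=33.75$ and $k=53.6/33$. The nonlinearities are
$$S(t)=5\sigma(0.56(t-6)),\qquad \phi(g)=\sigma(0.15(g-30)),\qquad \psi(\gamma)=\sigma(0.12(\gamma-25)),$$
$$U(g)=(V_1+0.5)\,\sigma(0.9(g-6)),\qquad M(\gamma)=\frac{V_2\gamma}{8+\gamma}+\frac{5\gamma}{24+\gamma}.$$

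Here $y$ is the pyramidal output, $g$ and $\gamma\ge0$ are the extracellular concentrations of glutamate and GABA, and $j_1,j_2$ are the release fluxes. The local field potential is ${\rm LFP}=x_1+40y-x_2$. The astrocytic velocities $V_1=V_{\rm glu}^{\rm EA}$ and $V_2=V_{\rm gba}^{\rm EA}$ have nominal values $4.5$ and $2$. We write $\mu=(p,V_1,V_2)$.

System (1) has dimension 12. We omit the two intra-astrocytic concentrations of [1]. They do not act on (1), they add the eigenvalue $-9$ twice, and each bounded entire solution of (1) has a unique bounded extension to them.

### 2.2 Low-activity equilibria

We call an equilibrium *low-activity* if $y\le0.021$. It then satisfies $0<x<1.709$. With $k_1=k/0.0325\approx49.977$, the equilibrium equations give
$$\phi(g)=x-C_3y,\qquad M(\gamma)=kS(x),\qquad U(g)=k_1y.\tag{2}$$
Given $(y,x,V_2)$, one solves successively for the other state variables and for $p$ and $V_1$, with a nonzero derivative at each step. For fixed $\rho$, the pairs (equilibrium, $\mu$) therefore form a regular level set $\mathcal E$ of the vector field, with coordinates $(y,x,V_2)$.

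On $\mathcal E$ we define
$$h=\frac{0.1625}{0.56\,y\,(0.1625-y)},\qquad e=473.85\,S'(135y),\qquad n=S'(x),$$
$$\tau=\frac1{M'(\gamma)},\qquad \theta=k\tau\psi'(\gamma),\qquad c=k_1\phi'(g),\qquad \lambda=U'(g).$$
Thus $h=1/(0.0325S'(u))$, $\tau$ is the GABA clearance time, and $\lambda$ is the glutamate clearance rate. From (2),
$$0<\lambda=0.9\,k_1y\,\big(1-\sigma(0.9(g-6))\big)<\min\{1,\exp(-0.9(g-6))\}.\tag{3}$$

In the low-activity range, $h$ is convex and decreasing, and $e$ is convex and increasing. The function $n$ increases with $x$ and exceeds $0.09$. The quantities $\gamma,\tau,\theta$ depend only on $(x,V_2)$; they increase with $x$ and decrease with $V_2$. We use the following values, correct to one unit in the last digit.

| $y$ | 0.015 | 0.016 | 0.017 | 0.0195 | 0.021 |
|---|---|---|---|---|---|
| $h$ | 131.15 | 123.80 | 117.31 | 104.06 | 97.65 |
| $e$ | 116.68 | 123.94 | 131.51 | 151.75 | 164.72 |

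| $(x,V_2)$ | (0.9, 0) | (1.36, 0) | (1.6, 0) | (1.709, 0) | (1.709, 2) |
|---|---|---|---|---|---|
| $n$ | 0.14396 | 0.18045 | 0.20236 | 0.21299 | 0.21299 |
| $\gamma$ | 2.325 | 3.041 | 3.503 | 3.737 | 1.678 |
| $\tau$ | 5.775 | 6.094 | 6.304 | 6.411 | 2.834 |
| $\theta$ | 0.0652 | 0.0742 | 0.0805 | 0.0838 | 0.0299 |

By convexity, the first three columns of the first table give
$$h+e>246\qquad\text{on }(0,0.021].\tag{4}$$

**Remark 2.1.** Freeze the feedback terms at $\phi=v_1\in[0,1]$ and $\psi=v_2$, as in [1]. The equilibria then lie on a curve $p=f(y,v_1,v_2)$ with
$$0.0325\,\partial_yf=h-40-e+C_3KS'(C_3y+v_1).$$
This expression decreases strictly on $(0,0.021]$, since $e'>3000$ and the last term has derivative below $2100$. It tends to $+\infty$ at $0$ and is negative at $0.021$. So the whole lower branch is low-activity, and it ends at a fold $y_{\rm SN}(v_1)$ that increases with $v_1$.

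The value of $p$ at this fold is $p_{\rm SNIC}$, and
$$0.0325\,\partial_{v_1}p_{\rm SNIC}=KS'(C_3y_{\rm SN}+v_1)-\rho.$$
This derivative increases with $v_1$. It is below $2.14-\rho$ at $v_1=0$. It is above $3-\rho$ at $v_1=1$, where $y_{\rm SN}>0.0195$. Hence every $\rho\in[2.7,3]$ belongs to the regime of [1] in which the threshold has an interior minimum.

### 2.3 Characteristic function

Put
$$Q=\frac{P_a}{P_w},\qquad \Gamma=\frac{n\theta}{P_w\,(1+\tau s)},\qquad J=\frac{Kn}{P_b}+\Gamma,\qquad F=hP_a-40-\frac e{P_a}+C_3J.$$
For a perturbation proportional to $\exp(st)$, the linearization of (1) gives
$$\delta u=hP_a\,\delta y,\qquad \phi'\,\delta g=\frac{cQ}{s+\lambda}\,\delta y,\qquad \delta x_2+\psi'\,\delta\gamma=J\,(C_3\delta y+\phi'\delta g).$$
Substituting in the definition of $u$ leads to
$$\Delta(s)=(s+\lambda)F(s)+c\,\big(J(s)-\rho\big)Q(s).\tag{5}$$
Once $u$ is prescribed, system (1) is triangular. Its characteristic polynomial is therefore a nonzero constant times $(1+\tau s)P_aP_bP_w^2\,\Delta$.

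Subscripts on $F,J,\Delta$ denote Taylor coefficients at $s=0$. Let $\omega=1/90+1/33$, and write $Q=1-q_1s+q_2s^2+\cdots$, where $q_1\approx0.02141$ and $q_2\approx0.00065$. Then
$$
\begin{aligned}
J_0&=n(K+\theta),\\
m&:=-J_1=n\,[0.594+\theta(\tau+\omega)],\\
\ell&:=J_2+q_1m=n\,[b_0+\theta(\tau^2+b_1\tau+b_2)],
\end{aligned}
$$
with $(b_0,b_1,b_2)\approx(0.0305,\,0.0628,\,0.0023)$. Moreover $J_2>0.0012Kn$, and
$$F_0=h-40-e+C_3J_0,\qquad F_1=0.02(h+e)-C_3m,\qquad F_2=10^{-4}(h-3e)+C_3J_2.\tag{6}$$

The purely neural part of $F$ is $N=F-C_3\Gamma$. With $\varphi(z)=(1+z)^{-1}+(1+z)^{-2}$, it can be written $N(s)=N(0)+sT(s)$, where
$$T(s)=\frac ha\Big(2+\frac sa\Big)+\frac ea\,\varphi\Big(\frac sa\Big)-\frac{C_3Kn}{b}\,\varphi\Big(\frac sb\Big),\qquad T_0:=T(0)=0.02(h+e)-20.0475\,n.$$

**Proposition 2.1.** *At a low-activity equilibrium, $\operatorname{Re}T(s)\ge\min(T_0,2h/a)>0$ whenever $\operatorname{Re}s\ge0$.*

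*Proof.* For real $t$, we have $\operatorname{Re}\varphi(it)=2/(1+t^2)^2$. Since $a>b$, the real part of the last two terms of $T(it)$ is at least
$$\frac{2e/a-2C_3Kn/b}{(1+t^2/b^2)^2}\ \ge\ \min(0,\,T_0-2h/a).$$
These terms are bounded and holomorphic in the right half-plane, so the lower bound holds there too. The first term of $T$ has real part at least $2h/a$. Finally, (4) gives $T_0>4.92-20.0475\cdot0.213>0$. ∎

In particular, $N$ has no nonzero imaginary root and at most a simple root at $0$. With frozen feedback, the neural compartment therefore has no Hopf or Bogdanov–Takens point at low activity.

## 3 Joint glutamate and GABA glial deficiency

In this section, we fix $\rho\in[2.7,3]$ and work in the box
$$\mathcal B=\{0.0195\le y\le0.021,\quad 1.36\le x\le1.6,\quad 0\le V_2\le2\}\subset\mathcal E.$$

### 3.1 Estimates in the box

On $\mathcal B$, we have $v=\phi(g)\in[0.651,0.942]$. Hence $g>34$, and $\lambda<2\cdot10^{-11}$ by (3): the glutamate transporters are saturated. Equation (2) gives $0.47<V_1<0.55$. The formulas $c=0.15k_1v(1-v)$ and $M'(0)\le11/24$, together with the tables, give
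$$
\begin{gathered}
0.4<c<1.71,\qquad 0.1804<n<0.2024,\qquad 2.18<\tau<6.31,\qquad \theta<0.081,\\
m<0.225,\qquad \ell<0.67,\qquad 1.05<T_0<1.632.
\end{gathered}\tag{7}
$$

We use three derivations in the coordinates $(y,x,V_2)$. They are $\partial_1=10^{-4}\partial_y$, $\partial_2=\partial_x$, and the multiple $\partial_3$ of $\partial_{V_2}$ normalized by $\partial_3\ln\tau=1$.

Direct differentiation gives $h'\in[-4700,-3900]$, $e'\in[8400,8900]$, and
$$\partial_1c\in[0,0.023],\qquad \partial_2c\in[-6.7,0],\qquad \partial_2\ln n\in[0.47,0.49].\tag{8}$$
Next, $\partial_2\gamma=kn\tau<2.08$, while $0<-M''/M'\le1/4$ and $0<\psi''/\psi'<0.12$. Hence
$$\partial_2\ln\tau\in[0,0.52],\qquad \partial_2\ln\theta\in[0,0.77].\tag{9}$$
Finally, $\partial_{V_2}\gamma=-\tau\gamma/(8+\gamma)$ and $\partial_{V_2}\ln\tau\le-8\tau/(8+\gamma)^2$. So $0<\partial_3\gamma\le\gamma(8+\gamma)/8<5.1$, and
$$\partial_3\ln\theta\in[1,1.7].\tag{10}$$

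A triple zero eigenvalue means $\Delta_0=\Delta_1=\Delta_2=0$. We replace these coefficients by the triangular combinations
$$E_0=\Delta_0/c,\qquad E_1=\Delta_1-(C_3-q_1c)E_0,\qquad E_2=\Delta_2-cq_2E_0.$$
By (5) and (6),
$$
\begin{aligned}
E_0&=n(K+\theta)-\rho+\varepsilon_0,\\
E_1&=h-40-e+C_3\rho-cm+\varepsilon_1,\\
E_2&=0.02(h+e)-C_3m+c\ell+\varepsilon_2\;=\;T_0+b_0cn-n\theta\beta+\varepsilon_2.
\end{aligned}\tag{11}
$$
Here
$$\beta=C_3(\tau+\omega)-c(\tau^2+b_1\tau+b_2)$$
is positive and increasing in $\tau$ for $0\le\tau\le6.31$. The remainders are
$$\varepsilon_0=\lambda F_0/c,\qquad \varepsilon_1=\lambda F_1-(C_3-q_1c)\varepsilon_0,\qquad \varepsilon_2=\lambda F_2-cq_2\varepsilon_0.$$
The bounds above give $|F_j|,|\partial_iF_j|<100$ for $j\le2$, and $|\partial_i\ln\lambda|<120$. Since $\lambda<2\cdot10^{-11}$, all the $\varepsilon_j$ and $\partial_i\varepsilon_j$ have modulus below $10^{-4}$.

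Up to the small terms $\theta$, $cm$ and $\varepsilon_j$, the equations $E_0=E_1=0$ describe the minimum of the threshold in Remark 2.1. The equation $E_2=0$ says that the lag $n\theta\beta$ of the GABA loop essentially cancels the neural term $T_0$.

### 3.2 A triple zero eigenvalue

**Proposition 3.1.** *For every $\rho\in[2.7,3]$, the functions $E_0,E_1,E_2$ have a common zero in the interior of $\mathcal B$. Their Jacobian matrix is invertible at every such zero.*

*Proof.* We check the signs on opposite faces of $\mathcal B$.

- On $x=1.36$, we have $n(K+\theta)<0.18046\cdot14.931<2.695$, so $E_0<0$.
- On $x=1.6$, we have $nK>3.004$, so $E_0>0$.
- On $y=0.0195$, we have $E_1>-87.72+91.12-0.39>0$.
- On $y=0.021$, we have $E_1<-107+101.26<0$.
- On $V_2=0$, we have $\tau>6.09$ and $\theta>0.074$, so $\beta>142$. Then $E_2<1.632+0.011-0.1804\cdot0.074\cdot142<0$.
- On $V_2=2$, we have $\tau<2.84$ and $\theta\le0.03$, so $n\theta\beta<0.6$ and $E_2>0.4$.

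The Poincaré–Miranda theorem gives an interior zero.

By (7)–(10),
$$0\le\partial_2m\le0.401,\qquad 0\le\partial_2\ell\le1.55,\qquad 0\le\partial_3m\le0.61.$$
At a zero, (11) gives $n\theta\beta>1.04$. Therefore
$$\partial_3(n\theta\beta)=n\theta\,(\beta\,\partial_3\ln\theta+\tau\,\partial_\tau\beta)>1.04.$$
Differentiating (11) now gives the following bounds at the zero. An entry $\pm r$ means that the modulus is at most $r$.

| | $\partial_2$ | $\partial_1$ | $\partial_3$ |
|---|---|---|---|
| $E_0$ | $\ge1.2$ | $\pm10^{-4}$ | $\pm0.03$ |
| $E_1$ | $\pm1.6$ | $\le-1.2$ | $\pm1.1$ |
| $E_2$ | $\pm21$ | $\pm0.03$ | $\le-1$ |

After its columns are multiplied by $1$, $40$ and $30$, this matrix is strictly diagonally dominant by rows. It is thus invertible. ∎

We fix such a zero, and denote the equilibrium by $z^*$ and the parameters by $\mu^*$.

**Proposition 3.2.** *At $(z^*,\mu^*)$, the eigenvalue $0$ has algebraic multiplicity three and geometric multiplicity one. The nine other eigenvalues satisfy $\operatorname{Re}s<0$ and $|s|>2$.*

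*Proof.* Write
$$\frac{\Delta(s)}{s(s+\lambda)}=T(s)+r(s),\qquad r(s)=\frac{N(0)+C_3\Gamma(s)}{s}+\frac{c\,(J(s)-\rho)\,Q(s)}{s(s+\lambda)}.$$
Let $\Omega$ be the union of the circle $|s|=2$ and the set $\{|s|\ge2,\ \operatorname{Re}s\ge0\}$. On $\Omega$,
$$|1+\tau s|\ge3.36,\qquad |P_w|\ge0.918,\qquad |Q|\le1.14,\qquad |\varphi(s/b)|\le2.13.$$
In particular $|\Gamma|\le n\theta/3$, and $C_3|\Gamma|<0.19$.

Since $E_0=E_1=0$, we have $|F_0-cm|<0.004$. Hence $|N(0)|=|F_0-C_3n\theta|<0.56$. The identity $1/P_b-1=-(s/b)\varphi(s/b)$ gives
$$|J(s)-\rho|\le0.129|s|+\tfrac43n\theta+10^{-4}\le0.141|s|.$$
Consequently $|r|<0.375+0.14<0.52$ on $\Omega$.

By Proposition 2.1 and (7), $\operatorname{Re}T>1.05$ in the closed right half-plane. So there is no eigenvalue with $\operatorname{Re}s\ge0$ and $|s|\ge2$.

For $|z|\le0.04$, we have $|\varphi'(z)|\le3.35$. Thus, for $|s|\le2$,
$$|T'(s)|\le h/a^2+3.35\,(e/a^2+C_3Kn/b^2)<0.205.$$
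On the circle $|s|=2$, it follows that $|T+r-T_0|<0.93<T_0$. By Rouché's theorem, $(1+\tau s)\Delta$ has as many zeros in the disc as $(1+\tau s)\,s\,(s+\lambda)$, namely three, and it has none on the circle. The triple zero at the origin accounts for all three.

The kernel of the linearization consists of the tangent vectors to $\mathcal E$ with $d\mu=0$. By (2), these satisfy $dV_2=0$ and $k_1dy=\lambda\,dg$. So the kernel is one-dimensional. It is spanned by
$$w=\partial_2+\eta\,\partial_1,\qquad \eta=10^4\lambda/(c+C_3\lambda)<10^{-6}.\tag{12}$$
∎

### 3.3 Unfolding and chaos

Consider a family $\xi'''=\Phi(\xi,\xi',\xi'',\mu)$ with $\mu\in\mathbb R^3$. Subscripts on $\Phi$ denote derivatives in its first three arguments. Suppose that $\Phi=\Phi_1=\Phi_2=\Phi_3=0$ at $(0,\mu^*)$. We call the family *generic* if, at that point,

- **(G1)** the map $(\xi,\mu)\mapsto(\Phi,\Phi_1,\Phi_2,\Phi_3)(\xi,0,0,\mu)$ is a local diffeomorphism;
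- **(G2)** $\Phi_{11}\neq0$ and $\Phi_{12}\neq0$.

Translating and scaling $\xi$, and changing parameters, then gives the standard unfolding of the nilpotent singularity of codimension three:
$$\xi'''=\nu_1+\nu_2\xi'+\nu_3\xi''+\xi^2+\kappa\,\xi\xi'+\cdots,\qquad \kappa=2\Phi_{12}/\Phi_{11}\ne0.$$
We use two published results.

**Theorem A** (Ibáñez and Rodríguez [6]; see also [7]). *In a generic family, there are parameters arbitrarily close to $\mu^*$ with a Shilnikov homoclinic orbit arbitrarily close to the origin. This is an orbit homoclinic to an equilibrium with eigenvalues $\lambda_0$ and $\alpha\pm i\omega_0$, where $\omega_0\ne0$, $\alpha\lambda_0<0$ and $|\alpha|<|\lambda_0|$.*

**Theorem B** (Shilnikov [10]; see [11]). *Every neighbourhood of such an orbit contains a horseshoe, that is, a hyperbolic invariant set on which a return map is conjugate to the full shift on two symbols.*

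As in [8], Theorem A is applied on a centre manifold, taken of class $C^r$ with $r$ large.

**Proposition 3.3.** *Near $(z^*,\mu^*)$, system (1) has a locally attracting three-dimensional centre manifold depending on $\mu$. On it, $\xi={\rm LFP}-{\rm LFP}(z^*)$ satisfies a generic family $\xi'''=\Phi(\xi,\xi',\xi'',\mu)$.*

*Proof.* Proposition 3.2 gives the manifold, and the linear part on it is a single nilpotent Jordan block. Since ${\rm LFP}=u-\rho\phi+\psi$, its derivative along the kernel vector (12) is
$$-\rho+n\theta+10^{-4}\eta\,(h+\rho C_3)<0.$$
A linear form that does not vanish on the eigenvector of a Jordan block is independent of its successive derivatives along the linear flow. Hence $(\xi,\xi',\xi'')$ are coordinates on the manifold, and the reduced equation has the stated form.

Near the singular point, $\mathcal E$ is the set $\{\xi'=\xi''=\Phi=0\}$. On it, the three small eigenvalues are the roots of
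$$s^3+a_2s^2+a_1s+a_0,\qquad (a_0,a_1,a_2)=-(\Phi_1,\Phi_2,\Phi_3).$$
We can write $\Delta(s)=W(s)(s^3+a_2s^2+a_1s+a_0)$, with $W$ depending smoothly on the point of $\mathcal E$ and $W(0)\neq0$. So $(E_0,E_1,E_2)$ is the image of $(a_0,a_1,a_2)$ under a smooth invertible triangular matrix. By Proposition 3.1, $(a_0,a_1,a_2)$ are local coordinates on $\mathcal E$.

We also have $\partial_\mu\Phi\ne0$. Otherwise the derivative of the vector field (1), with respect to state and parameters, would have a kernel of dimension at least four. This is impossible, because $\mathcal E$ is a regular level set of dimension three. These two facts prove (G1).

Let a dot denote the derivative along $w$ at the singular point. Since $w$ is tangent to $\mathcal E$ with $d\mu=0$, the pair $(\dot a_0,\dot a_1)$ is a nonzero multiple of $(\Phi_{11},\Phi_{12})$. The table of derivatives gives $\dot E_0>1.19$ and $|\dot E_1|<1.7$. Hence
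$$W(0)\,\dot a_0=\dot\Delta_0=c\dot E_0\ne0,\qquad \frac{\dot\Delta_1}{\dot\Delta_0}=\frac1c\Big(C_3-q_1c+\frac{\dot E_1}{\dot E_0}\Big)>18.$$

Up to a constant, $W$ equals $\prod_{j=1}^9(s-s_j)$ divided by $(1+\tau s)P_aP_bP_w^2$, where the $s_j$ are the nonzero eigenvalues. The denominator has a positive logarithmic derivative at $0$, and $|s_j|>2$. So $W'(0)/W(0)<9/2$. Therefore
$$\frac{\dot a_1}{\dot a_0}=\frac{\dot\Delta_1}{\dot\Delta_0}-\frac{W'(0)}{W(0)}>13,$$
which proves (G2). ∎

**Corollary 3.1.** *For every $\rho\in[2.7,3]$, there is $\mu^*=(p^*,V_1^*,V_2^*)$, with $0.47<V_1^*<0.55$ and $0<V_2^*<2$, such that every neighbourhood of $\mu^*$ contains:*

1. *parameters for which (1) has a Shilnikov homoclinic orbit in its centre manifold;*
2. *a nonempty open set of parameters for which (1) has a horseshoe, and hence infinitely many periodic orbits and a compact invariant set of positive topological entropy.*

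*These sets can be taken arbitrarily close to the low-activity equilibrium $z^*$. Distinct solutions in the horseshoe have distinct LFP traces.*

*Proof.* Apply Theorems A and B to the family of Proposition 3.3. Horseshoes persist under small $C^1$ perturbations, which gives the open set. The last assertion holds because $(\xi,\xi',\xi'')$ are coordinates on the centre manifold. ∎

## 4 Single glial deficiency and unbalanced glial feedback

The singularity of section 3 combines saturated glutamate transporters, slow GABA clearance and balanced glutamate gains. We now show that each ingredient is necessary at low activity. The equilibrium is no longer assumed to lie in $\mathcal B$, and $\lambda$ is not assumed to be small.

**Proposition 4.1.** *Let $\rho>0$, $V_1\ge0$ and $0\le V_2\le2$, and let $p$ be arbitrary. If a low-activity equilibrium of (1) has the eigenvalue $0$ with multiplicity at least three, then*
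$$2.1<\rho<3.2,\qquad V_1<0.55,\qquad V_2<2.$$

*Proof.* Put $d=\rho-J_0$ and $t=1/\lambda$, so that $t>1$ by (3). We have
$$\frac{Q(s)}{s+\lambda}=t\,(1-H_1s+H_2s^2+\cdots),\qquad H_1=t+q_1,\quad H_2=t^2+q_1t+q_2,$$
and $H_1^2-H_2=q_1t+q_1^2-q_2>0$. By (5), a triple zero requires
$$F_0=ct\,d,\qquad F_1=ct\,(m-dH_1),\qquad F_2=ct\,(dH_2-mH_1-J_2).\tag{13}$$

By (6), $F_2>0.6\,n-3\cdot10^{-4}e>0.054-0.05>0$. The last equation in (13) then gives $d>mH_1/H_2>m/H_1$. Thus $d>0$ and $F_1<0$. With (4), this yields
$$4.92<0.02(h+e)<C_3m(x,V_2).\tag{14}$$

The function $m$ increases with $x$ and decreases with $V_2$. The second table gives
$$C_3m(1.709,2)<4.9,\qquad C_3m(0.9,0)<4.8,\qquad C_3m(1.709,0)<8.2.$$
The first bound forces $V_2<2$. The second forces $x>0.9$, so that $\rho>J_0>KS'(0.9)>2.1$.

It also follows that $v=\phi(g)=x-C_3y>0.191$, and hence $g>20$. Then (2) gives
$$V_1=k_1y\,\big(1+\exp(-0.9(g-6))\big)-0.5<0.55.$$

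It remains to bound $\rho$ from above. Using (3) and $\phi'=0.15v^2\exp(-0.15(g-30))$, we obtain
$$\lambda/c\le6yv^{-2}\exp(0.9-0.75g)<3\cdot10^{-6}.$$
The third bound on $m$ and (14) give $h<410$. Also $J_0<0.213\cdot14.934<3.182$, so $F_0<520$. By (13), $d=\lambda F_0/c<0.002$. Hence $\rho=J_0+d<3.2$. ∎

## 5 Conclusion and Discussion

For $\rho\in[2.7,3]$, the minimum of the excitability threshold found in [1] lies next to a nilpotent singularity of codimension three of the coupled model. The input and the two astrocytic reuptake velocities, which are the parameters manipulated in [1], unfold it generically. The regime associated there with recovery therefore also contains deterministic chaos, when the astrocytic glutamate reuptake is near one ninth of its nominal value and the GABA reuptake is suitably reduced.

This behavior depends on the glial dynamics. With frozen feedback, the neural compartment has no oscillatory bifurcation at low activity (Proposition 2.1). The low-activity singularity is also absent if either reuptake is intact, and for the ratios $1.7$ and $3.2$ used in [1] to illustrate reduced activity and permanent hyperexcitability (Proposition 4.1).

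The results have three limits.

- The construction is local. In the scaling used to prove Theorem A, the LFP fluctuates with amplitude of order $\epsilon^3$ on a time scale $1/\epsilon$, and it contains no spikes. We give no lower bound on the size of the chaotic parameter set.
- The centre manifold is attracting, but we do not claim that the chaotic sets attract within it. Strange attractors in such unfoldings are discussed in [7].
- Proposition 4.1 excludes a triple zero eigenvalue, not chaos of another origin. We have not decided the ratios in $(2.1,2.7)$ and $(3,3.2)$, which include the values $2.43$ and $2.5$ used in [1].

A natural next step is to continue the homoclinic orbits away from $\mu^*$, to determine whether they grow into irregular spiking.
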